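# Tight Lower Bounds for Minimum Dwell Time Rounding with Finite Preview

Claude

*Autonomous unpublished manuscript*

**Abstract** The combinatorial integral approximation rounds a relaxed control with $n$ modes to a binary one. For a minimum up time $C_U$ and a minimum down time $C_D$, Zeile, Robuschi and Sager bounded the rounding gap independently of $n$ by a scheme that reads the whole relaxed control. We determine what is possible when only a window of fixed length is visible. We consider deterministic schemes, equidistant grids, dwell times that are multiples of the grid length, and the worst case over all horizons. Under minimum up times, every window of length at least $2\kappa_nC_U$ gives the optimal gap $\kappa_nC_U$, where $\kappa_n=\ln n-\ln\ln n-\ln 2+o(1)$ is an explicit rational number. Under minimum down times, the optimal gap is $(1-1/n)C_D$ for every window, up to $\ln n$ grid lengths. Without dwell times, we find the exact value for every $n$ and every window.

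**Keywords** Mixed-integer optimal control · combinatorial integral approximation · minimum dwell time constraints · lookahead · chairman assignment

**Mathematics Subject Classification** 49M25 · 68W27 · 90C11 · 93C30

## 1 Introduction

Let a switched system with $n\ge2$ modes be discretized on $N$ intervals of length $\Delta$. The combinatorial integral approximation (CIA) decomposition [12] first computes relaxed controls $\mathbf a_1,\dots,\mathbf a_N$ in the standard simplex of $\mathbb R^n$. It then replaces them by unit vectors $\mathbf w_1,\dots,\mathbf w_N$ with a small *integrality gap*

$$\theta(\mathbf w):=\max_{i,j}|\theta_{i,j}|,\qquad \theta_{i,j}:=\sum_{l=1}^j(a_{i,l}-w_{i,l})\Delta .$$

Under regularity assumptions, this gap controls the error in the state trajectory [11]. A minimum up (MU) time $C_U$ and a minimum down (MD) time $C_D$ restrict how soon a switch may be reversed. We ask how small the gap can be kept when each $\mathbf w_j$ must be fixed with a limited preview of the relaxed control.

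### 1.1 Related work

Without dwell times, this is the chairman assignment problem. With full information, its optimal bound is $\frac{2n-3}{2n-2}\Delta$, by work of Meijer and Tijdeman [9, 13]; see [8, 14] for unequal intervals. If only the current interval is visible, Coppersmith et al. [4] showed that the optimal bound is $(H_n-1)\Delta$, where $H_n=\sum_{s=1}^n1/s$. It is attained by the greedy rule, known in control as sum-up rounding [7]. We are not aware of an earlier determination of the optimal bound for longer previews, or for limited preview under dwell times.

Our proofs use four known ideas:

- invariants for sums of the largest deviations, from cup games [1, 5];
- the analysis of earliest deadline rules [6, 8, 13, 14];
- policies that clear one buffer at a time [10];
- padding an input to weaken lookahead, cf. [2].

Padding does not remove the benefit of preview in our problem, because a scheme can act during the padding. The main task is to find exactly how much benefit remains.

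### 1.2 Results for the CIA decomposition under dwell times

Zeile, Robuschi and Sager [14] introduced dwell time next forced rounding (DNFR). With it they proved the bound $\frac{2n-3}{2n-2}(C_U+\Delta)$ for MU times and the bound $\frac34C_D+\frac32\Delta$ for MD times. They conjectured that $\frac12C_D+\Delta$ holds in the second case [14, Remark 8].

DNFR may inspect the entire remaining horizon. Their second scheme, dwell time sum-up rounding (DSUR), looks only $\max\{C_U,C_D\}$ ahead, but its gap can grow with $n$. They suggest both schemes for very large instances and for model predictive control, where blockwise sum-up rounding has also been used [3]. It is therefore natural to ask whether a longer window lets a scheme like DSUR match DNFR.

### 1.3 Contribution

We prove one lower bound that holds for all deterministic schemes with a fixed finite preview, in the worst case over all horizons. We then construct schemes that match it. Throughout, the dwell times are multiples of $\Delta$.

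1. If $C_D\le C_U$, every preview of length at least $2\kappa_nC_U$ gives the optimal gap $\kappa_nC_U$. The constant $\kappa_n$ exceeds $1$ for $n\ge5$ and grows like $\ln n$.
2. With MD times alone, the optimal gap lies between $(1-\frac1n)C_D$ and $(1-\frac1n)C_D+(H_n-1)\Delta$ for every preview.
3. Without dwell times, we obtain the exact optimal gap for every preview.
4. Suppose that $C_D\le C_U$ and that the preview is instead a fraction $\rho$ of a long horizon. Then the best bound independent of $n$ is $\lceil1/\rho\rceil C_U$.

For $C_D>C_U>\Delta$, our bounds need not coincide, but their ratio tends to one as $n\to\infty$ if the preview is at least $C_U$.

| $n$ | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| whole horizon [9, 13] | 1/2 | 3/4 | 5/6 | 7/8 | 0.944 | 0.995 |
| best finite preview, $\kappa_n$ | 1/2 | 4/5 | 15/16 | 22/21 | 1.439 | 2.938 |
| current interval only [4] | 1/2 | 5/6 | 13/12 | 77/60 | 1.929 | 4.187 |
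| visible intervals sufficient for $\kappa_n$ | 1 | 2 | 2 | 3 | 3 | 6 |

**Table 1** Optimal gaps without dwell times, in units of $\Delta$.

### 1.4 Outline

Section 2 defines the problem and Section 3 presents two rounding schemes. The bounds for a fixed preview follow in Section 4, and those for a proportional preview in Section 5. We conclude in Section 6. The two longer proofs are in the appendices.

### 1.5 Notations

We write $[n]:=\{1,\dots,n\}$ and denote the unit vectors by $\mathbf e_i$. For $x\in\mathbb R^n$ and $S\subseteq[n]$, let $x_S:=\sum_{i\in S}x_i$. Empty sums are zero.

## 2 Rounding with Finite Preview

We scale time so that $\Delta=1$, and write $C_U=u$ and $C_D=d$ with integers $u,d\ge1$. The value $1$ means that the constraint is absent. Control $i$ is *active* on interval $j$ if $\mathbf w_j=\mathbf e_i$. As in [14], $\mathbf w$ is *feasible* if, for all $i$ and $2\le j\le l\le N$,

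$$\begin{aligned} w_{i,l}&\ge w_{i,j}-w_{i,j-1} &&\text{if } l<j+u,\\ 1-w_{i,l}&\ge w_{i,j-1}-w_{i,j} &&\text{if } l<j+d.\end{aligned}$$

Following [14], the problems with no dwell times, MU times, MD times and both are called (CIA), (CIA-U), (CIA-D) and (CIA-UD).

**Definition 1 (Scheme with preview $p$)** Let $p\ge1$ be an integer. A *scheme with preview $p$* for the horizon $N$ maps each relaxed control to a feasible $\mathbf w$, such that $\mathbf w_j$ depends only on the columns $\mathbf a_l$ with $l\le j+p-1$. We set

$$V_N(n,u,d,p):=\inf_{\text{schemes}}\ \sup_{\mathbf a}\ \theta(\mathbf w),\qquad V(n,u,d,p):=\sup_NV_N(n,u,d,p).$$

A scheme may depend on $N$ and may use unlimited computation.

**Definition 2 (The constants $\Lambda_n$ and $\kappa_n$)** With $h_k:=\sum_{s=k}^{n-2}1/s$, let

$$\Lambda_n(u,d):=\max_{k\in[n-1]}\ \frac{\max\{u,d\}+u\,h_k}{1+\frac2k-\frac1{n-1}},\qquad \kappa_n:=\Lambda_n(1,1).\tag{2.1}$$

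For $d\le u$ we have $\Lambda_n(u,d)=\kappa_nu$. The choice $k=n-1$ gives $\Lambda_n(u,d)\ge(1-\frac1n)\max\{u,d\}$, so $2\kappa_n\ge1$.

The following recursion appears in both the lower and the upper bound.

**Definition 3 (Deviation recursion)** For $c\ge0$, $L>0$ and $r\in[n-1]$, let

$$\mu_r(B):=\min\Big\{c,\ \frac B{r+1},\ \frac{B-L+c}r\Big\},\qquad \phi_r(B):=B+1-\mu_r(B).\tag{2.2}$$

We define $B_n:=L$ and $B_r:=\phi_r(B_{r+1})$ for $r=n-1,\dots,1$.

**Lemma 1 (Properties of the recursion)**

1. *Each $\phi_r$ is nondecreasing. For each $L>0$ there is a unique $c=c_n(L)>0$ with $B_1=L+c$. Moreover, $B_1\le L+c$ if and only if $c\ge c_n(L)$.*
2. *If $c=c_n(L)$, then $c\ge1-\frac1n$ and*
$$L\le B_r\le L+c+(r-1)(c-1),\qquad r\in[n].\tag{2.3}$$
3. *We have $c_n(2\kappa_n)=\kappa_n$, and $c_n(L)>L/2$ for $L<2\kappa_n$.*
4. *We have $c_n(1)=H_n-1$.*

*Proof* 1. The function $\phi_r$ is the maximum of three affine functions, each nondecreasing in $B$ and nonincreasing in $c$. Thus $B_1-L-c$ is continuous and strictly decreasing in $c$, and it tends to $-\infty$. At $c=0$ it is at least $n-1$.

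2. Put $m_r:=\mu_r(B_{r+1})$. For arbitrary $c$ and $r\ge2$, (2.2) gives
$$c\ge m_r,\qquad B_r\ge rm_r+1,\qquad B_r-L+c\ge(r-1)m_r+1 .$$
Hence $m_{r-1}\ge m_r$. The differences $B_{r+1}-B_r=m_r-1$ are therefore nonincreasing in $r$ and at most $c-1$. Since $B_1=L+c$ and $B_n=L$, we obtain (2.3). Its case $r=n$ gives $c\ge1-\frac1n$.

3. Let $L=2c$. The second term of the minimum in (2.2) is then a convex combination of the other two. Since $m_{r-1}\ge m_r$, there is a $k\in\{0,\dots,n-1\}$ such that the third term is minimal for $r>k$ and the first for $r\le k$.

We evaluate this pattern of choices for an arbitrary $k$. Put $Q_r:=\frac c{n-1}+h_r$. By induction, the third term produces $B_{r+1}=c+rQ_r$ for $r\ge\max\{k,1\}$. The pattern therefore ends with the value $c+G_k$, where
$$G_0:=1,\qquad G_k:=k(Q_k-c+1)\quad(k\ge1).$$
By monotonicity every pattern gives a lower bound on $B_1$, so $B_1=c+\max_kG_k$.

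For $k\ge1$, the difference $G_k-2c$ has the sign of the $k$th quotient in the definition of $\kappa_n$ minus $c$. Also $G_0\le2\kappa_n$. Thus $B_1=3c$ for $c=\kappa_n$, and $B_1>3c$ for $c<\kappa_n$. Now apply part 1.

4. Let $L=1$, $c=H_n-1$ and $y_r:=\frac1n+\sum_{s=r}^{n-1}\frac1s$. For $r\ge2$ we have $1-c\le\frac1n\le y_r\le c$. Hence the second term in (2.2) is minimal at $B=(r+1)y_{r+1}$. Induction gives $B_r=ry_r$, and so $B_1=H_n=L+c$. □

## 3 Two Rounding Schemes with Short Preview

The first scheme works on a partition of $[0,t_f)$ into *blocks* of length at most $\lambda$, and it activates one control per block. To describe it, we rescale time so that $\lambda=1$.

Let $A_i(t)$ and $W_i(t)$ be the integrals over $[0,t]$ of the $i$th relaxed and binary control. The relaxed control is continued by $\mathbf e_1$ beyond $t_f$. Fix a window length $L\in[1,2\kappa_n]$ and put $c:=c_n(L)$.

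**Definition 4 (Admissible and visibly forced controls)** For a block $[t,t+\ell)$, the *preview deviation* and the *deadline* of control $i$ are
$$x_i(t):=A_i(t+L)-W_i(t),\qquad \tau_i(t):=\inf\{s\ge0: A_i(s)-W_i(t)>c\}.$$
The control is *admissible* if $A_i(t+\ell)-W_i(t)\ge\ell-c$. It is *visibly forced* if $x_i(t)>c$, or equivalently if $\tau_i(t)<t+L$.

> **Algorithm 1: Windowed next forced rounding**
>
> For each block in turn:
> 1. If some control is visibly forced, activate one with the earliest deadline.
> 2. Otherwise, activate an admissible control with the largest preview deviation.

Step 1 follows DNFR, restricted to the window. Step 2 differs from DNFR in that it ranks the controls by their deviation at the end of the window.

The second scheme enforces an MD time and needs no preview of its own. It transforms a sequence $v_1,v_2,\ldots\in[n]$ of controls that are proposed for blocks of length $u$.

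> **Algorithm 2: Cyclic clearing with integer parameter $q\ge1$**
>
> Distribute $q-1$ tokens as evenly as possible among the controls, and place a pointer at control 1. For each block $b$ in turn:
> 1. Give a token to control $v_b$.
> 2. While the control at the pointer has no token, advance the pointer cyclically.
> 3. Activate the control at the pointer and remove one of its tokens.

**Lemma 2 (Cyclic clearing)** *A control that Algorithm 2 switches off stays inactive for at least $q$ blocks, or until the horizon ends. The accumulated deviation between its input and its output is at most $(q-\lceil q/n\rceil)u$ in absolute value.*

*Proof* After step 1 there are $q$ tokens, so step 2 terminates. When control $i$ is switched off, all $q$ tokens belong to other controls. Before the pointer returns to $i$, it must pass every other control, and it leaves a control only when that control has no token. This takes at least $q$ blocks.

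Let $z_i^0$ be the initial number of tokens of control $i$, and let $z_i$ be the number at the end of a block. The accumulated deviation there is $(z_i-z_i^0)u$. Both token vectors are nonnegative with sum $q-1$, and every entry of $z^0$ is at least $\lfloor(q-1)/n\rfloor$. Since $n\ge2$,
$$|z_i-z_i^0|\le q-1-\lfloor(q-1)/n\rfloor=q-\lceil q/n\rceil .$$
The deviation is affine within a block, which also covers a truncated last block. □

## 4 Tight Bounds on the Integrality Gap under Finite Preview

### 4.1 The Lower Bound and the Guarantee of Algorithm 1

**Theorem 1 (Lower bound for every finite preview)** *For all $n\ge2$ and $u,d,p\ge1$,*
$$V(n,u,d,p)\ge\Lambda_n(u,d).$$
*In addition, $V(n,1,1,p)\ge c_n(p)$.*

*Proof* See Appendix A.

**Theorem 2 (Rounding gap of Algorithm 1)** *Let $1\le L\le2\kappa_n$, and let all blocks have length at most $\lambda$. Then Algorithm 1 is well defined, it reads the relaxed control at most $L\lambda$ beyond the start of the current block, and*
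$$|A_i(t)-W_i(t)|\le c_n(L)\lambda\qquad\text{for all } i\in[n],\ t\in[0,t_f].$$

*Proof* See Appendix B.

### 4.2 Implications for (CIA-U) and (CIA)

**Corollary 1 (Exact bound for MU times)** *If $d\le u$ and $p\ge2\kappa_nu$, then*
$$V(n,u,d,p)=\kappa_nu.$$

*Proof* The lower bound is Theorem 1. For the upper bound, run Algorithm 1 with $L=2\kappa_n$ on blocks of $u$ intervals, of which the last may be shorter. The output is feasible because $d\le u$, and the preview $p$ suffices. Theorem 2 and Lemma 1, part 3, bound the gap by $\kappa_nu$. □

**Corollary 2 (Exact bound for every preview without dwell times)** *For all $n\ge2$ and $p\ge1$,*
$$V(n,1,1,p)=c_n(\min\{p,2\kappa_n\}).$$

*Proof* For $p\ge2\kappa_n$, this is Corollary 1. Otherwise, combine Theorem 1 with Theorem 2 for $L=p$ and $\lambda=1$. □

The case $p=1$ is the result of [4]. For $n=10$, the optimal gap is approximately $1.929$ for $p=1$, $1.535$ for $p=2$ and $1.439$ for every $p\ge3$. With full information it is $0.944$.

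*Remark 1* Theorem 2 also applies to nonuniform grids with maximal interval length $\bar\Delta$. For $C_D\le C_U$, the dwell time blocks of [14, Definition 5] give the bound $\kappa_n(C_U+\bar\Delta)$ with a window of length $2\kappa_n(C_U+\bar\Delta)$.

### 4.3 Implications for (CIA-D) and (CIA-UD)

**Corollary 3 (Bounds with MD times)** *Let $p\ge u$ and $q:=\lceil d/u\rceil$. Then*
$$\Lambda_n(u,d)\le V(n,u,d,p)\le\big(H_n-1+q-\lceil q/n\rceil\big)u.\tag{4.1}$$
*If $p\ge2\kappa_nu$, the term $H_n-1$ may be replaced by $\kappa_n$. In particular, for every $p\ge1$,*
$$\Big(1-\frac1n\Big)d\ \le\ V(n,1,d,p)\ \le\ \Big(1-\frac1n\Big)d+H_n-1.\tag{4.2}$$

*Proof* Run Algorithm 1 on blocks of length $u$, with $L=1$ or $L=2\kappa_n$, and pass its output to Algorithm 2. The result is constant on blocks, and by Lemma 2 it respects the MD time $qu\ge d$. Adding the bounds of Theorem 2 and Lemma 2 gives the upper bounds. The lower bounds follow from Theorem 1. □

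*Remark 2 (Comparison with the MD bounds of [14])* By (4.2), no fixed finite preview achieves the DNFR bound $\frac34d+\frac32$ on all horizons if $n\ge5$ and $d>6n/(n-4)$. The same holds for the conjectured bound $\frac12d+1$ if $n\ge3$ and $d>2n/(n-2)$. This does not refute the conjecture, which allows full information.

DSUR with a fixed tie-breaking rule has preview $\max\{u,d\}$. Its worst-case gap is therefore at least $(1-\frac1n)d$. For $n\ge3$ and $d>2n$, this exceeds the lower bound $\frac12d+n-2$ of [14, Proposition 4].

**Corollary 4 (Growth in the number of controls)** *As $n\to\infty$, uniformly in $u$, $d$ and $p\ge u$,*
$$V(n,u,d,p)=(1+o(1))(d+u\ln n).$$
*Moreover, $\kappa_n=\ln n-\ln\ln n-\ln2+o(1)$.*

*Proof* Comparison with an integral gives
$$\ln\frac{n-1}k\le h_k\le\ln\frac{n-1}k+\frac1k.\tag{4.3}$$
The choice $k=\lceil\ln n\rceil$ in (2.1) thus yields $\Lambda_n(u,d)\ge(1-o(1))(d+u\ln n)$. The upper bound in (4.1) is at most $d+u\ln n$. This proves the first claim, and also $c:=\kappa_n\sim\ln n$.

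By (2.1),
$$c-\frac c{n-1}=1+\max_{k\in[n-1]}\Big(h_k-\frac{2c}k\Big).$$
Let $n$ be large. Using (4.3) with $k=\lceil2c\rceil$ shows that the right-hand side is at least $\ln\frac{n-1}{2c+1}$. Using the upper estimate in (4.3) and maximizing over real $k>0$ shows that it is at most $\ln\frac{n-1}{2c-1}$. Hence $c=\ln n-\ln(2c)+o(1)$, and the second claim follows. □

## 5 Previews Proportional to the Horizon

Theorem 1 allows the horizon to be much longer than the preview. The next result shows that a loss occurs even when the two are comparable.

**Proposition 1 (Horizons of $R$ windows)** *Let $R\ge1$ be an integer.*

1. *If $d\le u$, $u$ divides $p$ and $N\le Rp$, then $V_N(n,u,d,p)<Ru$.*
2. *If $M\ge2R+4$ is an integer, $n>M^R$ and $N\ge(R-1)p+uM^R$, then*
$$V_N(n,u,d,p)\ge\Big(1-\frac{2R+3}M\Big)Ru.$$

*Proof* 1. Divide the horizon into at most $R$ segments of $p$ intervals, of which the last may be shorter. Each segment is fully visible at its start. By [14, Theorem 2, case I], it has a rounding that is constant on blocks of length $u$ and has gap at most $\frac{2n-3}{2n-2}u$. The concatenation of these roundings is feasible, and its gap is at most the sum of their gaps.

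2. It suffices to consider a scheme whose gap never exceeds $Ru$. Put
$$n_r:=M^{R+1-r}\quad(r\in[R+1]),\qquad T_r:=u(n_r-n_{r+1}-2R-2)>0\quad(r\in[R]).$$
The input consists of $R$ bursts, separated by pauses of $p$ columns $\mathbf e_n$. Burst $r$ has $T_r$ columns, each uniformly distributed on a set $S_r$ of $n_r$ controls. We start with $S_1=[n_1]$. We choose $S_{r+1}\subseteq S_r$ among the controls that have never been active up to the end of burst $r$. Because of the pause, the decisions up to that point do not depend on this choice.

We check that enough controls remain. Consider the stretch formed by burst $r$ and the pause before it, if there is one. Let $I$ be the number of its intervals on which control $n$ is inactive. The deviation of control $n$ changes by $I-T_r$ over the stretch, so $I\le T_r+2Ru$.

A control of $S_r$ that is active in the stretch occupies at least $u$ of these $I$ intervals, with at most two exceptions. These are the controls active on the first interval of the horizon and on the last interval of the stretch. Thus at most $T_r/u+2R+2=n_r-n_{r+1}$ controls of $S_r$ are used, and $S_{r+1}$ exists.

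At the end of burst $R$, the single control in $S_{R+1}$ has the deviation
$$\sum_{r=1}^R\frac{T_r}{n_r}\ge Ru\Big(1-\frac{2R+3}M\Big).$$
The input has at most $(R-1)p+uM^R$ columns, and we pad it to length $N$. □

Now let $d\le u$, fix $\rho\in(0,1]$, and take $p=u\lceil\rho N/u\rceil$ and $R=\lceil1/\rho\rceil$. Then $N\le Rp$, and $N-(R-1)p\to\infty$ as $N\to\infty$. Proposition 1 gives
$$\sup_{n,N}V_N\big(n,u,d,u\lceil\rho N/u\rceil\big)=\lceil1/\rho\rceil\,u .$$
For example, a preview of 99% of the horizon already doubles the best bound that is independent of $n$ and $N$.

## 6 Conclusions

The guarantees of DNFR depend on its access to the whole horizon. For deterministic schemes with a fixed window on arbitrarily long horizons, the optimal MU constant is $\kappa_n\sim\ln n$, and $2\kappa_n$ dwell times of preview attain it. The optimal MD constant on fine grids is $1-1/n$, and the current interval alone suffices for it.

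These bounds concern the rounding of a given relaxed control. They make no statement on closed-loop cost, where feedback changes the future relaxed controls. The exact value of $V$ remains open in general for $d>u$, and for $u>1$ with $p<2\kappa_nu$.

## A Proof of Theorem 1

### A.1 Lemmata for the Lower Bound

Put $c:=V(n,u,d,p)$, which we may assume to be finite, and $D:=\max\{u,d\}$.

**Lemma 3 (Infinite horizon)** *There is a rule with preview $p$ that produces, for every infinite input, a feasible output with $|\theta_{i,j}|\le c$ for all $i,j$.*

*Proof* A rule assigns a control to each finite sequence of at least $p$ columns. The rules thus form a product of finite sets, which is compact by Tychonoff's theorem.

Fix an input, an index $j$ and an $\eta>0$. Require that the first $j$ outputs be feasible with gap at most $c+\eta$. This condition involves finitely many coordinates of the rule, so it defines a closed set. Finitely many such conditions are met simultaneously by a nearly optimal scheme for a sufficiently long horizon. By compactness, some rule meets all of them. □

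We fix this rule and define
$$x(j):=\sum_{l\le j+p}\mathbf a_l-\sum_{l\le j}\mathbf w_l,\qquad j\ge0.$$
In *step $j$*, the rule outputs $\mathbf w_j$, and we may choose $\mathbf a_{j+p}$ knowing this output. Then $x(j)=x(j-1)-\mathbf w_j+\mathbf a_{j+p}$.

Let $X_r$ be the supremum of $x_S(j)$ over all inputs, all $j\ge0$ and all sets $S$ of $r$ controls. Since $x_i(j)\le\theta_{i,j}+p$, these numbers are finite, and
$$X_n=p,\qquad X_1\le p+c.\tag{A.1}$$
We use two constructions, both with a parameter $\varepsilon\in(0,1)$.

*Confinement.* For $r\in[n-1]$, choose an input prefix and a set $S$ of $r+1$ controls with $X:=x_S\ge X_{r+1}-\varepsilon$. Continue only with columns supported in $S$. Activating a control outside $S$ would raise $x_S$ to $X+1>X_{r+1}$. Hence only controls in $S$ are active from then on, and $x_S=X$ remains constant.

*Dilution.* After confinement, choose $f\in S$ and append $p$ columns $\mathbf e_f$. From then on, use only columns $(1-\varepsilon)\mathbf e_f+\varepsilon\mathbf e_i$ with $i\in S\setminus\{f\}$. We say that such a column *feeds* $i$. Put $\xi:=x-p\mathbf e_f$. Each of the last $p$ columns is within $\varepsilon$ of $\mathbf e_f$ in the maximum norm, so
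$$|\xi_i|\le c':=c+\varepsilon p\quad(i\in[n]),\qquad \xi_S=X-p.\tag{A.2}$$
The value $\xi_f$ falls by $\varepsilon$ in each step in which $f$ is active, and it rises by $1-\varepsilon$ in every other step. By (A.2), $f$ is therefore switched off and on infinitely often, whichever controls we feed.

**Lemma 4 (Removing a control)** *For $r\in[n-1]$,*
$$X_r\ge X_{r+1}+u-\min\Big\{c,\frac{X_{r+1}-p+c}r\Big\},\tag{A.3}$$
$$X_r\ge X_{r+1}+1-\frac{X_{r+1}}{r+1}.\tag{A.4}$$

*Proof* For (A.3), confine and dilute. In step $j$, feed a control that minimizes $\xi_i(j-1)$ on $S\setminus\{f\}$. By (A.2), this minimum is at most
$$y:=\min\Big\{c',\frac{X_{r+1}-p+c'}r\Big\}.$$
Call $i\in S\setminus\{f\}$ *low* if $\xi_i\le y+\varepsilon$. A low control stays low. A control that is not low is not fed, and it loses $1$ whenever it is active. Hence there are only finitely many steps in which the rule activates a control of $S\setminus\{f\}$ that is not low.

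Since $f$ is switched off infinitely often, some low control $i$ is eventually switched on. It remains active for $u$ steps. After these steps, $x_i=\xi_i\le y+\varepsilon-u(1-\varepsilon)$, and so
$$X_r\ge X-x_i\ge X_{r+1}-y+u(1-\varepsilon)-2\varepsilon .$$
Letting $\varepsilon\to0$ gives (A.3).

For (A.4), confine without diluting, and put $m:=X/(r+1)$. Suppose that the rule activates a control $i$ with $x_i>m$. The entries of $z:=x-\mathbf e_i$ on $S$ sum to $X-1$, so $\sum_{s\in S}\max\{m-z_s,0\}\ge1$. We can therefore append a column supported in $S$ whose $s$th entry is at most $\max\{m-z_s,0\}$. This step lowers the nonnegative integer
$$\sum_{s\in S}\big\lceil\max\{x_s-m,0\}\big\rceil$$
by one. Consequently, the rule eventually activates some $i\in S$ with $x_i\le m$. In that step we append a column supported in $S\setminus\{i\}$, which gives $X_r\ge X-m+1$. Letting $\varepsilon\to0$ gives (A.4). □

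**Lemma 5 (Largest sustainable deviation of a set)** *For $k\in[n-1]$,*
$$X_{k+1}\le p+c+k(c-D).$$

*Proof* Confine to a set $S$ of $k+1$ controls and dilute. Let $j$ be a step of the feeding phase in which $f$ is active. By (A.2), some $i\in S\setminus\{f\}$ satisfies
$$\xi_i(j)\ge y:=\frac{X-p-c'}k .$$
Feed this control until $f$ has been switched off and on again. Let $j'$ be the step in which $f$ is switched on.

While $f$ remains active, $\xi_f+\xi_i$ is constant. Since $\xi_i\le c'$, we have $\xi_f\ge\xi_f(j)+y-c'$ just before $f$ is switched off. Then $f$ is inactive for at least $D$ steps, because of its own MD time and the MU time of its successor. Thus
$$\xi_f(j')\ge\xi_f(j)+y-c'+D(1-\varepsilon)-\varepsilon .$$
We repeat this construction from $j'$, indefinitely and with the same $y$. As $\xi_f$ is bounded, it follows that $y-c'+D(1-\varepsilon)-\varepsilon\le0$. Letting $\varepsilon\to0$ proves the claim. □

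### A.2 Proof of Theorem 1

Put $Y_r:=(X_{r+1}-p+c)/r$ for $r\in[n-1]$. By (A.1), $Y_{n-1}=c/(n-1)$. For $r\ge2$, (A.3) gives $(r-1)Y_{r-1}\ge rY_r+u-Y_r$, that is,
$$Y_{r-1}\ge Y_r+\frac u{r-1}.$$
Together with Lemma 5, we obtain for every $k\in[n-1]$
$$\frac c{n-1}+u\,h_k\ \le\ Y_k\ \le\ \frac{2c}k+c-D .$$
Solving for $c$ yields $c\ge\Lambda_n(u,d)$.

Now let $u=d=1$, and take $L=p$ in Definition 3. Then (A.3) and (A.4) say that $X_r\ge\phi_r(X_{r+1})$. Since $X_n=B_n$ and each $\phi_r$ is nondecreasing, we get $B_1\le X_1\le p+c$. Lemma 1, part 1, gives $c\ge c_n(p)$. □

## B Proof of Theorem 2

Let $\lambda=1$ and $c=c_n(L)$, and let $x$ be as in Definition 4. By Lemma 1, we have $c\ge1-\frac1n$ and $1\le L\le2c$. Write $\theta_i(t):=A_i(t)-W_i(t)$.

**Lemma 6 (Invariant of Algorithm 1)** *On every block $[t,t+\ell)$, Algorithm 1 selects an admissible control $i^\star$. For every set $S$ of $r\ge1$ controls,*
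$$x_S(t)\le B_r,\qquad\text{and}\qquad x_S(t)+1\le B_r\quad\text{if } i^\star\notin S.\tag{B.1}$$

*Proof* Put $\Gamma_i:=A_i(t+\ell)-W_i(t)$. These numbers sum to $\ell$, so one of them is at least $\ell/n\ge\ell-c$. Hence an admissible control exists.

The numbers $x_i-\Gamma_i$ are nonnegative and sum to $L-\ell$. Every nonempty set $I$ of inadmissible controls therefore satisfies
$$x_I<|I|(\ell-c)+L-\ell=L-c+(|I|-1)(\ell-c).\tag{B.2}$$
In particular, an inadmissible control has $x_i<L-c\le c$, so it is not visibly forced. Thus $i^\star$ is admissible, and $x_{i^\star}\ge\Gamma_{i^\star}\ge\ell-c$.

Let $i^\star\notin S$ and put $Z:=x_S+x_{i^\star}$. We claim that $x_{i^\star}\ge\mu_r(Z)$, and distinguish three cases.

- If $i^\star$ is selected in step 1, then $x_{i^\star}>c$.
- If it is selected in step 2 and all controls in $S$ are admissible, then $x_S\le rx_{i^\star}$. Hence $x_{i^\star}\ge Z/(r+1)$.
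- Otherwise, apply (B.2) to the inadmissible controls in $S$, and bound each remaining $x_i$ by $x_{i^\star}$. Since $\ell-c\le x_{i^\star}$, this gives $x_S\le L-c+(r-1)x_{i^\star}$. Hence $x_{i^\star}\ge(Z-L+c)/r$.

The claim follows, and with it $x_S+1=Z+1-x_{i^\star}\le\phi_r(Z)$.

We now prove (B.1) by induction over the blocks. At $t=0$, (2.3) gives $x_S\le L\le B_r$. Suppose that the first inequality holds at $t$ for all sets. For $i^\star\notin S$, we then have
$$x_S+1\le\phi_r(Z)\le\phi_r(B_{r+1})=B_r,$$
which is the second inequality. From $t$ to $t+\ell$, the value $x_S$ grows by at most $\ell\le1$, and it does not grow if $i^\star\in S$. So the first inequality holds at $t+\ell$. □

*Proof of Theorem 2* Each $\theta_i$ is monotone on each block, so it suffices to consider the ends of blocks. The function $\theta_i$ decreases only while $i$ is active. Admissibility therefore gives $\theta_i\ge-c$.

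Suppose that $\theta_{i_0}(t^\star)>c$ at the end $t^\star$ of some block. By continuity and monotonicity of $A_i$,
$$\tau_i(t)<t^\star\iff A_i(t^\star)-W_i(t)>c.\tag{B.3}$$
Call a block with start $t<t^\star$ *urgent* if its selected control $i$ has $\tau_i(t)<t^\star$. Let $s_1$ be the end of the last block before $t^\star$ that is not urgent, and put $s_1:=0$ if there is none.

Let $S$ consist of $i_0$ and all controls that are active in $[s_1,t^\star)$, and let $r:=|S|$. For $i\in S\setminus\{i_0\}$, apply (B.3) to the last block of $i$ before $t^\star$. This gives $\theta_i(t^\star)>c-1$. With (2.3), we obtain
$$\theta_S(t^\star)>c+(r-1)(c-1)\ge B_r-L\ge0.\tag{B.4}$$
If $s_1=0$, then $W_S(t^\star)=t^\star\ge A_S(t^\star)$, which contradicts (B.4).

Otherwise, let $[s_0,s_1)$ be the last block before $t^\star$ that is not urgent, and let $i^\star$ be its control. Then $\tau_{i^\star}(s_0)\ge t^\star$. On the other hand, (B.3) and the monotonicity of $W_i$ give $\tau_i(s_0)<t^\star$ for all $i\in S$. Hence $i^\star\notin S$.

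Moreover, $i_0$ was not visibly forced at $s_0$, since step 1 would then have selected a control with a deadline before $t^\star$. Thus $s_0+L\le\tau_{i_0}(s_0)<t^\star$. Only controls in $S$ are active in $[s_1,t^\star)$, so (B.1) yields
$$\theta_S(t^\star)\le x_S(s_0)+(t^\star-s_0-L)-(t^\star-s_1)\le x_S(s_0)+1-L\le B_r-L .$$
This again contradicts (B.4). Therefore $|\theta_i|\le c$ on $[0,t_f]$.

Finally, the preview deviations, admissibility and the deadlines of visibly forced controls depend only on the relaxed control up to time $t+L$. □
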